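\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\adj}{\operatorname{adj}}

\title{Six Periods are Enough, Five are Not: Verifying Shock Independence for Every Firm in a Heterogeneous VAR--LiNGAM Panel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
VAR--LiNGAM bases its structural reading on independent shocks, and firm-level series are usually too short to check independence one firm at a time. We ask whether a large panel of fixed length can establish that it holds in every firm, when intercepts, contemporaneous coefficients and shock distributions vary freely across firms. With common lag matrices, a given ordering and regular densities, this is possible if and only if each firm is observed for at least six periods beyond its initial values, whatever the number $d$ of variables. Sufficiency rests on a three-point identity that characterizes independence and involves no coefficient. For five periods we construct two populations that generate identically distributed data: every firm in the first is a VAR--LiNGAM, and no firm in the second has independent shocks under any linear recovery. We also give a finite-sample valid and consistent test that uses $2d+2$ innovations per firm. Under smoothness and a rank condition, an explicit finite length still suffices when each firm has its own lag matrices and its own ordering or impact matrix.
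\end{abstract}

\section{Introduction}

A linear mixture of independent non-Gaussian shocks determines its mixing matrix up to the order and scale of the columns (Comon, 1994). VAR--LiNGAM applies this fact to the innovations of a vector autoregression with a recursive contemporaneous structure (Shimizu et al., 2006; Hyv\"arinen et al., 2010), and firm growth was one of its first economic applications (Moneta et al., 2013). Doan Nguyen and Bucciol (2026) argue that the decisive evidence for a recovered structure is evidence on independence, and they show that bootstrap persistence cannot supply it.

Their application also shows how hard that evidence is to obtain. They fit a separate system to each Compustat firm, and $60$ of $11{,}945$ firms survive their screens, most of the others for lack of data. At about the length of the surviving series, their $10\%$ independence diagnostic detects moderate shared volatility in $18\%$ of simulations. The obvious ways of pooling do not help. Stacked shocks are dependent as soon as firms differ in scale. An average of firm-level dependence statistics inherits the error in each firm's estimated coefficients, and that error does not vanish as firms are added.

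This paper asks whether many firms can take the place of many periods. Each firm draws its innovation distribution from an unknown population, and is then observed for $T$ periods. Does the distribution of the data reveal whether the shocks are independent \emph{within every firm}? Existing independence tests for structural shocks need $T\to\infty$, and existing fixed-$T$ results concern the parameters of a maintained model. Here the model itself is in question, and the alternative is nonparametric.

Our first contribution is the exact answer for a given ordering and common lag matrices: independence can be verified if and only if $T\ge6$ (Theorem~\ref{th:six}). The threshold is the same in every dimension, although each firm has $d(d-1)/2$ free coefficients and $d$ free shock distributions. Below it the failure is complete. With five periods, a population in which every firm satisfies the model can be observationally equivalent to one in which no firm does. If the shocks were observed the threshold would be four (Proposition~\ref{pr:four}), so not knowing the firms' coefficients costs exactly two periods.

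Our second contribution is a test that does not recover the shocks. From $2d+2$ innovations of a firm we compute a bounded statistic whose mean is zero if the firm satisfies the model and positive if it does not. Its average across firms gives a test that is valid for any number of firms and has exponentially small type II error (Theorem~\ref{th:test}).

Our third contribution covers the degree of heterogeneity in the Compustat application, where the lag matrices and the ordering are also firm-specific. In dynamic models with firm-specific coefficients, even the mean coefficient is generally unidentified at fixed $T$ (Chamberlain, 2022; Lee, 2026). We show that independence of the shocks in every firm is nevertheless verifiable at an explicit length that depends only on the dimension and the lag order (Theorem~\ref{th:dyn}). Table~\ref{tab:sum} collects the results, and the appendices contain the proofs.

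\begin{table}[t]
\caption{\label{tab:sum}Panel lengths at which independence in every firm is verifiable.}
\begin{center}\small
\begin{tabular}{llll}
\hline\hline
Contemporaneous structure & Lag matrices & Periods & Result\\
\hline
Given ordering & Common, unknown & $6$ & Theorem~\ref{th:six}\\
Given ordering, bounded statistic & Known & $2d+2$ & Theorem~\ref{th:test}\\
Unrestricted impact matrix & Common, unknown & $12$ & Proposition~\ref{pr:twelve}\\
Given ordering & Firm-specific & $p+(2p+1)(2d+4)$ & Theorem~\ref{th:dyn}\\
Unrestricted impact matrix & Firm-specific & $p+(2p+1)(4d+8)$ & Theorem~\ref{th:dyn}\\
Firm-specific ordering & Firm-specific & $p+(2p+1)(2d^2+4d)$ & Theorem~\ref{th:dyn}\\
\hline\hline
\end{tabular}
\end{center}
\footnotesize\textbf{Note:} $d$ variables and $p$ lags. Intercepts, contemporaneous coefficients and shock distributions are firm-specific in every row. The first length is necessary and sufficient. The others are sufficient under the conditions of the result cited.
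\end{table}

\section{Related literature}

\subsection{Testing independence of structural shocks}
Montiel Olea et al.\ (2022) stress that independence is a substantive restriction and should be tested. Amengual et al.\ (2024) give specification tests that allow for estimated shocks, and Sen and Sen (2014) test independence between regressors and the error of a linear model. These procedures treat one system with a growing sample. Doan Nguyen and Bucciol (2026) place such a diagnostic at the centre of a post-recovery protocol, and note that theirs is not an exact test on recovered shocks.

\subsection{Causal discovery from grouped data}
Shimizu (2012) estimates several LiNGAM models with a shared ordering, and Herwartz and Wang (2024) identify panel SVARs by independence criteria. Both maintain independence and rely on estimation within units. Guo et al.\ (2023) recover a causal graph from two observations per environment, assuming that the mechanisms of different variables are drawn independently of each other. We leave the joint distribution of the mechanisms unrestricted. To our knowledge, no earlier result shows that a finite number of observations per unit verifies shock independence, or determines that number.

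\subsection{Heterogeneity in short panels}
Arellano and Bonhomme (2012) identify features of random coefficients with strictly exogenous regressors. Botosaru and Powell (2026) allow more coefficients than periods under moment homogeneity. In dynamic models, Lee (2026) derives bounds, and Tang and Yu (2026) obtain point identification from exogenous covariates and independence restrictions. Vandermeulen and Scott (2019) find the group size that identifies a finite nonparametric mixture, which grows with the number of components. Our mixtures are unrestricted, and we determine only whether they are concentrated on the model.

\subsection{Sources of the methods}
Removing unit effects by a moment identity is the principle of functional differencing (Bonhomme, 2012). Squaring an identity by doubling the sample goes back at least to Lehmann (1951), and Kingman (1972) uses it to learn about every component of a mixture. Our test adapts the cyclic weights of Lei and Bickel (2021), with the kernel discrepancy of Gretton et al.\ (2012). Conditioning on matched regressors recalls Honor\'e and Kyriazidou (2000), and cutting a Markov path at returns to a state is the device of Diaconis and Freedman (1980). The Hessian criterion for independent components is that of Lin (1998) and Theis (2004). The lower bound uses Newton polytopes of non-negative polynomials (Reznick, 1978) and a straightening argument of the kind used for coinvariant algebras (Adin et al., 2005).

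\section{Framework: firms, populations and verifiability}

A firm has a type $\theta=(A_1,\dots,A_p,P,Y_0)$, where $P$ is a distribution on $\R^d$, $d\ge2$, and $Y_0=(y_{1-p},\dots,y_0)$ holds the initial values. Given $\theta$,
\begin{equation}\label{eq:var}
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_1,\dots,u_T\ \text{i.i.d.\ with distribution }P.
\end{equation}
The distribution $P$ need not be centred, so it absorbs the intercept. A \emph{population} is a distribution of $\theta$, and the data are independent draws of $(Y_0,y_1,\dots,y_T)$. ``Every firm'' means almost every $\theta$, and ``no firm'' means a null set. The static case $p=0$ is allowed except in Section~\ref{sec:dyn}.

\subsection{Three hypotheses}
\begin{definition}[Independence hypotheses]
Let $u\sim P$. We write $P\in\cH_\sigma$ if $(I-B)u$ has mutually independent components for some $B$ that is strictly lower triangular in the ordering $\sigma$ of the variables. We write $P\in\cH_{\rm rec}$ if $P\in\cH_\sigma$ for some $\sigma$. We write $P\in\cH_{\rm ind}$ if $Wu$ has mutually independent components for some non-singular $W$.
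\end{definition}
Thus $\cH_\sigma\subset\cH_{\rm rec}\subset\cH_{\rm ind}$, and the matrices $B$ and $W$ may differ across firms.

\begin{definition}[Verifiability]
A hypothesis $\cH$ is verifiable at length $T$, within a class of populations, if the distribution of $(Y_0,y_1,\dots,y_T)$ determines whether $\Pr(P\in\cH)=1$.
\end{definition}
This asks for more than testable implications. A violation by any positive share of firms must show in the data, even if different firms violate the model in offsetting ways.

\subsection{Maintained conditions}
\begin{assumption}\label{a:lag}
The lag matrices are common to all firms but unknown. If $p\ge1$, then $E\|u_t\|^2<\infty$ and $Y_0$ is not concentrated on a proper linear subspace.
\end{assumption}
\begin{assumption}\label{a:reg}
(a) For every firm and every non-empty $S\subset\{1,\dots,d\}$, the subvector $u_S$ has a bounded continuous density $g_S$, and the set $\{g_S>0\}$ is connected. On that set, the conditional distribution of each other coordinate given $u_S=x$ is weakly continuous in $x$. (b) $E[\sup_xg_S(x)^6]<\infty$ for every $S$.
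\end{assumption}
Part (a) holds, for example, for any non-singular mixture of independent shocks whose densities are bounded, continuous and positive exactly on an interval. Part (b) limits the share of nearly degenerate firms. Neither part restricts how coefficients and shock distributions are related across firms.

\section{The six-period threshold}

\begin{theorem}\label{th:six}
Fix $d\ge2$ and an ordering $\sigma$. Under Assumptions~\ref{a:lag} and~\ref{a:reg}, $\cH_\sigma$ is verifiable if and only if $T\ge6$. More precisely:

(i) The distribution of $(Y_0,y_1,\dots,y_6)$ determines whether $\Pr(P\in\cH_\sigma)=1$.

(ii) For any lag matrices there are two populations that satisfy both assumptions and give the same distribution of $(Y_0,y_1,\dots,y_5)$. In the first, every firm has $P\in\cH_\sigma$, with $B\ne0$ and all shocks non-Gaussian. In the second, no firm has $P\in\cH_{\rm ind}$.
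\end{theorem}

Part (i) applies to each $\sigma$, so the ordering need not be known in advance. Six periods identify the set, possibly empty, of orderings under which all firms have independent shocks. Part (ii) applies to every diagnostic, since any statistic has the same distribution in the two populations.

\subsection{Why six periods suffice}
Number the variables in the order $\sigma$. For $j\ge2$, let $x$ denote the first $j-1$ coordinates of $u$, and let $z$ denote the $j$th. Then $P\in\cH_\sigma$ if and only if, for each $j$,
\begin{equation}\label{eq:reg}
z-b'x\ \text{ is independent of }x\text{ for some }b\in\R^{j-1}.
\end{equation}
Let $\phi_x$ be the conditional characteristic function of $z$ given $x$. Lemma~\ref{l:three} shows that \eqref{eq:reg} is equivalent to the \emph{three-point identity}
\begin{equation}\label{eq:three}
\phi_{x+rv}(s)\,\phi_x(r)=\phi_{x+sv}(r)\,\phi_x(s),
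\end{equation}
for all $r,s\in\R$ and $x,v\in\R^{j-1}$ such that the three conditioning points have positive density. The identity contains no coefficient. It involves three values of the regressor, however many regressors there are. The squared difference of its two sides involves six, and the population mean of a square vanishes only if the square vanishes in every firm.

\subsection{Why five do not}
The model is preserved by three operations: reweighting the distribution of $x$, convolving the shock distribution, and changing the slope. Appendix~\ref{app:five} shows that, near zero frequency and a fixed value of $x$, no non-negative measure of violation that is invariant under these operations can be computed from five observations. By convex separation, violations can then be mixed so that they cancel, up to terms that the three operations generate. Those terms are removed by correlating the violation with the firm's other characteristics. The resulting equality of distributions is exact.

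The same argument isolates the role of the unknown slope.
\begin{proposition}\label{pr:four}
Under Assumptions~\ref{a:lag} and~\ref{a:reg}, the hypothesis that $u$ itself has mutually independent components is verifiable if and only if $T\ge4$.
\end{proposition}

\section{Assessing independence without recovering the shocks}

For $d\ge3$, identity \eqref{eq:three} concerns collinear values of $x$, which occur with probability zero. A few more periods remove the need for such matching. In this section the innovations $u_t$ are observed, as they are when $p=0$ or the lag matrices are known.

Fix $j$ and take a block $(x_t,z_t)$, $t=1,\dots,n$, of $n=j+1$ periods. Let $c_t$ be $(-1)^t$ times the determinant of the matrix with rows $(1,x_{t'}')$, $t'\ne t$. Then $\sum_tc_t=0$ and $\sum_tc_tx_t=0$. Put $\tau_t=c_1+\dots+c_t$, so that $\tau_0=\tau_n=0$, and define
\[
Z=\Big(x_1,\dots,x_n,\sum_t\tau_tz_t\Big),\qquad \bar Z=\Big(x_1,\dots,x_n,\sum_t\tau_{t-1}z_t\Big).
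\]
Compute $Z^*$ and $\bar Z^*$ in the same way from the next $n$ periods. With $K(a,a^*)=\exp(-\|a-a^*\|^2/2)$, set
\[
\xi_j=K(Z,Z^*)+K(\bar Z,\bar Z^*)-K(Z,\bar Z^*)-K(\bar Z,Z^*),\qquad \xi=\frac1{d-1}\sum_{j=2}^d\xi_j .
\]

\begin{theorem}\label{th:test}
Let $T\ge2d+2$.

(i) For every $P$, $E[\xi\mid\theta]\ge0$, with equality if $P\in\cH_\sigma$. Under Assumption~\ref{a:reg}(a), equality holds only if $P\in\cH_\sigma$.

(ii) Reject when the average of $\xi$ over $N$ independent firms exceeds $c_N=\{8\log(1/\alpha)/N\}^{1/2}$. If every firm has $P\in\cH_\sigma$, the rejection probability is at most $\alpha$ for every $N$. Otherwise, under Assumption~\ref{a:reg}(a), $E\xi>0$, and the rejection probability is at least $1-\exp\{-N(E\xi-c_N)^2/8\}$ once $c_N<E\xi$.
\end{theorem}

The level requires no moments or densities. The orderings that are not rejected form a confidence set, as in Wang et al.\ (2023), and an empty set rejects the existence of a common ordering at level $\alpha$. For $d=2$ the test uses six periods, the minimum that Theorem~\ref{th:six} allows. For four variables it uses ten.

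\section{Firm-specific impact matrices and dynamics}

In this section $P$ has a strictly positive, twice continuously differentiable density $f$. We write $\|f\|$ for the supremum of the absolute values of $f$ and of its first and second derivatives.

\subsection{Unrestricted impact matrices}
A dimension-free length remains available without a recursive structure. Let $\Sigma$ be the covariance matrix of $P$.
\begin{proposition}\label{pr:twelve}
Under Assumption~\ref{a:lag} and $E[\|f\|^8(\operatorname{tr}\Sigma)^2]<\infty$, $\cH_{\rm ind}$ is verifiable at $T=12$ for every $d$.
\end{proposition}

\subsection{Firm-specific lag matrices}\label{sec:dyn}
When the lag matrices vary across firms, the innovations cannot be computed, even with infinitely many firms.
\begin{assumption}\label{a:dyn}
The lag order is $p\ge1$, every firm has a non-singular $A_p$, and $E[\{(1+\sum_l\|A_l\|)\,\|f\|\}^T]<\infty$.
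\end{assumption}
\begin{theorem}\label{th:dyn}
Let $T=p+(2p+1)m$. Under Assumption~\ref{a:dyn}: (i) $\cH_\sigma$ is verifiable if $m\ge2(d+2)$; (ii) $\cH_{\rm ind}$ is verifiable if $m\ge4(d+2)$; and (iii) $\cH_{\rm rec}$ is verifiable if $m\ge2d(d+2)$.
\end{theorem}
Stationarity is not required, and the initial values may depend on the other characteristics in any way. The proof evaluates the density of the data on paths that return repeatedly to the origin. Each excursion contributes one copy of the firm's transition density, multiplied by unknown factors for leaving and returning. A mixed logarithmic derivative removes those factors, and an adjugate removes the lag matrix.

\section{Discussion: scope and open questions}

The results have three limits. First, the thresholds four and six are sharp, but the other lengths are only upper bounds. We do not know whether a dimension-free length exists with firm-specific lag matrices, or whether the rank condition on $A_p$ can be dropped.

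Second, verifiability is a population property. Theorem~\ref{th:dyn}, Proposition~\ref{pr:twelve} and, for $d\ge3$, Theorem~\ref{th:six}(i) use densities on sets of measure zero, so estimators based on them would converge slowly. Theorem~\ref{th:test} avoids this, but its critical value is conservative and its exact level does not cover estimated lag matrices. We have not studied its power in samples of realistic size.

Third, \eqref{eq:var} makes the innovations independent over time within a firm. Serially independent shared volatility is one of the alternatives covered. Persistent volatility lies outside the framework, and so does dependence between firms.

\section{Conclusion}

A short series says little about whether one firm's shocks are independent. A large collection of short series can determine whether they are independent in all firms, without a model for the heterogeneity. With common lag matrices and a given ordering, this takes exactly six periods in every dimension. With firm-specific dynamics and orderings, a finite length is still enough. Firms that are too short for separate analysis therefore carry evidence on the assumption that supports the structural reading of VAR--LiNGAM.

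\appendix

\section{The three-point identity and its consequences}

The first lemma reduces the common-lag model to one with observed innovations.

\begin{lemma}\label{l:lag}
Suppose that Assumption~\ref{a:lag} holds, every $P$ has a density and $T\ge2$. Then the distribution of the data determines the lag matrices.
\end{lemma}
\begin{proof}
Take two observationally equivalent populations, and mark the second by a tilde. Regard the stacked innovations $U=(u_1',u_2')'$ and $\tilde U$ as functions of the same data. Then $\tilde U=LU+c(Y_0)$, where $L$ is block lower triangular with identity diagonal blocks.

Given $Y_0$, the covariance matrix $\Gamma$ of $U$ is positive definite. Its diagonal blocks equal a matrix $V$, and its off-diagonal blocks equal the conditional covariance $C\succeq0$ of the mean of $P$. The pivots in its block $LDL'$ factorization are $V$ and $V-CV^{-1}C$. The matrix $\tilde\Gamma=L\Gamma L'$ has the same pivots. Hence $\tilde V=V$, and the positive semidefinite matrices $V^{-1/2}CV^{-1/2}$ and $V^{-1/2}\tilde CV^{-1/2}$ have the same square. So $\tilde\Gamma=\Gamma$, and uniqueness of the factorization gives $L=I$.

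Thus $\tilde u_t-u_t$ is a function of $Y_0$ for $t=1,2$. In both populations the conditional mean of the innovation is the same at the two dates, so these two functions agree:
\[
\sum_{l=1}^p(A_l-\tilde A_l)(y_{2-l}-y_{1-l})=0\quad\text{almost surely}.
\]
The vector $(Y_0,y_1)$ satisfies no non-trivial linear relation, so $A_l=\tilde A_l$ for all $l$.
\end{proof}

The second lemma needs no moments and allows the characteristic functions to have zeros.

\begin{lemma}[Three-point characterization]\label{l:three}
Let $\Omega\subset\R^k$ be open and connected, and let $\phi_x(s)$, $x\in\Omega$, be characteristic functions that are jointly continuous in $(x,s)$. Then \eqref{eq:three} holds whenever $x,x+rv,x+sv\in\Omega$ if and only if $\phi_x(s)=e^{isb'x}\psi(s)$ for some $b\in\R^k$ and some function $\psi$.
\end{lemma}
\begin{proof}
If $\phi_x$ has the stated form, both sides of \eqref{eq:three} equal $e^{i(r+s)b'x+irsb'v}\psi(r)\psi(s)$.

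Conversely, for $s\neq0$ put $r=\lambda s$ and $v=h/s$. Then \eqref{eq:three} reads
\begin{equation}\label{eq:lam}
\phi_{x+\lambda h}(s)\,\phi_x(\lambda s)=\phi_{x+h}(\lambda s)\,\phi_x(s).
\end{equation}
Fix $x_0\in\Omega$. Choose an open ball $O\subset\Omega$ centred at $x_0$, and $s_0>0$, such that $|\phi_x(s)-1|<1/2$ for $x\in O$ and $|s|\le s_0$. Let $\Lambda(x,s)$ be the principal logarithm of $\phi_x(s)$ there. For $|\lambda|\le1$ and points in $O$,
\begin{equation}\label{eq:log}
\Lambda(x+\lambda h,s)-\Lambda(x,s)=\Lambda(x+h,\lambda s)-\Lambda(x,\lambda s).
\end{equation}
Apply this with $\lambda=1/2$ to $(x,h)$ and to $(x+h,-h)$, and add. The right-hand sides cancel, leaving
\[
2\Lambda(x+h/2,s)=\Lambda(x,s)+\Lambda(x+h,s).
\]
By continuity $\Lambda(\cdot,s)$ is affine on $O$, with some slope $\gamma(s)\in\mathbb C^k$. Now \eqref{eq:log} gives $\gamma(\lambda s)=\lambda\gamma(s)$ for $|\lambda|\le1$, so $\gamma$ is linear on $[-s_0,s_0]$. Since $\gamma(-s)=\overline{\gamma(s)}$, we have $\gamma(s)=isb$ with $b$ real. The same $b$ is obtained at every point of $O$, so by connectedness it is the same throughout $\Omega$.

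For arbitrary $s\ne0$, choose $\lambda\in(0,1]$ with $\lambda|s|\le s_0$. Equation \eqref{eq:lam} gives $\phi_{x_0+\lambda h}(s)=e^{i\lambda sb'h}\phi_{x_0}(s)$ whenever $x_0+h\in O$. Hence $e^{-isb'x}\phi_x(s)$ is locally constant in $x$, and therefore constant on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:six}(i)]
By Lemma~\ref{l:lag}, the distribution of $(u_1,\dots,u_6)$ is determined. Fix $j$, let $g$ be the firm's density of $x$, and put $F(x,s)=g(x)\phi_x(s)$, with $F=0$ where $g=0$. By Assumption~\ref{a:reg}, $F$ is jointly continuous and $|F|\le g$. Dominated convergence then shows that
\[
G(x_1,\dots,x_6;s_1,\dots,s_6)=E\prod_{t=1}^6F(x_t,s_t)
\]
is continuous. For fixed $s_1,\dots,s_6$, it is the density of the complex measure
\[
D\mapsto E\big[\mathbf 1\{(x_1,\dots,x_6)\in D\}\,e^{i\sum_ts_tz_t}\big].
\]
So the distribution of the data determines $G$ at every point. Define
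\[
\Delta(x,v,r,s)=F(x+rv,s)F(x+sv,0)F(x,r)-F(x+rv,0)F(x+sv,r)F(x,s).
\]
By Lemma~\ref{l:three} with $\Omega=\{g>0\}$, a firm satisfies \eqref{eq:reg} if and only if $\Delta\equiv0$. Since $\overline{F(x,s)}=F(x,-s)$, the quantity $E|\Delta(x,v,r,s)|^2$ is a signed sum of four values of $G$. It vanishes at all rational arguments if and only if $\Delta\equiv0$ for every firm, because $\Delta$ is continuous. Applying this for $j=2,\dots,d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
Condition on $\theta$. The two blocks are independent and identically distributed, and $K(a,a^*)=\int e^{i\omega'(a-a^*)}\,d\gamma(\omega)$ with $\gamma$ standard normal. Hence
\[
E[\xi_j\mid\theta]=\int\big|E[e^{i\omega'Z}\mid\theta]-E[e^{i\omega'\bar Z}\mid\theta]\big|^2\,d\gamma(\omega)\ \ge0,
\]
with equality if and only if $Z$ and $\bar Z$ have the same distribution.

Suppose \eqref{eq:reg} holds, and write $z_t=b'x_t+e_t$. We have $\sum_t\tau_tx_t=\sum_t\tau_{t-1}x_t$, and $(\tau_0,\dots,\tau_{n-1})$ is a rearrangement of $(\tau_1,\dots,\tau_n)$. The $e_t$ are i.i.d.\ given $x_1,\dots,x_n$, so $Z$ and $\bar Z$ have the same distribution.

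Conversely, equality in distribution gives, for all $\lambda\in\R$,
\begin{equation}\label{eq:cyc}
\prod_t\phi_{x_t}(\lambda\tau_t)=\prod_t\phi_{x_t}(\lambda\tau_{t-1})
\end{equation}
almost everywhere on $\Omega^n$, and so everywhere by continuity. Identity \eqref{eq:three} is trivial unless $x_1=x+rv$, $x_2=x$ and $x_3=x+sv$ are distinct. In that case choose $x_4,\dots,x_n\in\Omega$ so that the $n$ points affinely span $\R^{j-1}$. Their affine relation is unique up to scale, so $(c_t)$ is a non-zero multiple of $(s,r-s,-r,0,\dots,0)$. For a suitable $\lambda$ we have $(\lambda\tau_1,\dots,\lambda\tau_n)=(s,r,0,\dots,0)$, and \eqref{eq:cyc} becomes \eqref{eq:three}. Lemma~\ref{l:three} now gives \eqref{eq:reg}. This proves (i).

Part (ii) follows from (i) and Hoeffding's (1963) inequality. Since $\xi\in[-2,2]$, its average deviates from $E\xi$ by $c$ or more in a given direction with probability at most $e^{-Nc^2/8}$.
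\end{proof}

\section{A constructive five-period equivalence}\label{app:five}

We first treat two variables $(x,z)$. For a function $\phi$, the symbol $\phi^{\otimes5}$ denotes the product of five copies of $\phi$, one for each date. The construction begins with a polynomial identity in variables $(x_t,s_t)$, $t=1,\dots,5$. The variable $s_t$ will later act as differentiation in $z_t$.

\subsection*{The polynomial identity}
Let $R$ be the ring of real polynomials that are invariant under permutations of the five pairs $(x_t,s_t)$. Let $R_4$ consist of its elements of degree at most four in each variable. Put $\chi=\sum_tx_ts_t$. A \emph{multiplier} is a non-constant product
\[
\pi=\pi'(x_1,\dots,x_5)\,\pi''(s_1,\dots,s_5)\,\chi^m,\qquad m\ge0,
\]
where each of $\pi'$ and $\pi''$ is either $1$ or a homogeneous symmetric polynomial of positive degree. Let $J$ be the ideal of $R$ generated by the multipliers.

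Every element of $J$ is a finite sum $\sum_j\pi_jm_j$ with multipliers $\pi_j$ and $m_j\in R_4$. Indeed, $x_t$ is a root of $\prod_{t'}(X-x_{t'})$. Each power of $x_t$ is therefore a combination of $1,x_t,\dots,x_t^4$ with symmetric coefficients, and likewise for $s_t$. Reduce an element of $R$ in this way and average over permutations.

Let $\cQ\cong\R^{24}$ be the set of polynomials $Q(x,s)=\sum_{0\le a,k\le4}Q_{ak}x^as^k$ with $Q_{00}=1$. Then
\begin{equation}\label{eq:exp}
Q^{\otimes5}=\sum_MQ^Mm_M .
\end{equation}
Here $M=\{(a_t,k_t)\}$ runs over multisets of five exponent pairs, $Q^M=\prod_tQ_{a_tk_t}$, and $m_M$ is the sum of the distinct permutations of $\prod_tx_t^{a_t}s_t^{k_t}$. The $m_M$ are a basis of $R_4$, and the $Q^M$ are distinct monomials on $\cQ$. In particular the $Q^{\otimes5}$ span $R_4$.

\begin{lemma}\label{l:cert}
Let $\lambda$ be a linear functional on $R$ that vanishes on $J$ and on the constants. If $h(Q)=\lambda(Q^{\otimes5})$ is non-negative on $\cQ$, then $h\equiv0$.
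\end{lemma}
\begin{proof}
Suppose $h\not\equiv0$.

\emph{Step 1: an extreme monomial.} Group the monomials $Q^M$ of $h$ by their bidegree $(\sum_ta_t,\sum_tk_t)$. The group of lexicographically smallest bidegree is itself non-negative. To see this, evaluate $h$ at $Q(\varepsilon x,\varepsilon's)$, rescale, and let first $\varepsilon$ and then $\varepsilon'$ decrease to zero. The ideal $J$ is spanned by bihomogeneous elements. We may therefore replace $\lambda$ by its composition with the projection on that bidegree, and assume that $h$ has a single bidegree. This bidegree is not $(0,0)$.

Extend $\lambda$ to all polynomials by averaging over permutations. The extension vanishes on every multiple of a multiplier. The coefficient of $Q^M$ in $h$ is a positive multiple of $\lambda(\prod_tx_t^{a_t}s_t^{k_t})$.

Define the energy of $M$ as $\sum_t(a_t^2+k_t^2+a_tk_t/5)$. This is a linear function of the exponent vector of $Q^M$. Its minimum over the monomials of $h$ is thus attained at a vertex $M$ of the Newton polytope of $h$, the convex hull of these exponent vectors. A vertex monomial dominates the others along a suitable curve $Q_{ak}=\pm\exp(r\beta_{ak})$, $r\to\infty$, for any choice of signs. As $h\ge0$, each of the $24$ variables has an even exponent in $Q^M$. Since $M$ has five elements,
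\[
M=\{0,\gamma,\gamma,\gamma',\gamma'\}
\]
for exponent pairs $\gamma,\gamma'$ that are not both zero.

\emph{Step 2: straightening.} Order pairs lexicographically. We claim that there is no non-empty set $S$ of dates such that
\begin{equation}\label{eq:gap}
a_t\ge1\quad\text{and}\quad(a_t-1,k_t)\ge(a_{t'},k_{t'})\qquad\text{for all }t\in S,\ t'\notin S.
\end{equation}
Suppose there is. Write $x_S=\prod_{t\in S}x_t$ and $\prod_tx_t^{a_t}s_t^{k_t}=\mu x_S$. Elementary symmetric polynomials are multipliers, so
\[
\sum_{|S'|=|S|}\lambda(\mu x_{S'})=0 .
\]
By \eqref{eq:gap}, all exponents in this sum are at most four. Raising a pair $(a,k)$ to $(a+1,k)$ adds $2a+1+k/5$ to the energy, and this increment is strictly increasing in the lexicographic order on $\{0,\dots,4\}^2$. The dates in $S$ carry the largest pairs of $\mu$. Hence each $\mu x_{S'}$ is either a permutation of $\mu x_S$ or has strictly smaller energy. The terms of the second kind vanish by the choice of $M$. So $\lambda(\mu x_S)=0$, a contradiction. The claim also holds with the roles of $a$ and $k$ exchanged.

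If every non-zero pair in $M$ had $a\ge1$, the dates carrying these pairs would satisfy \eqref{eq:gap}. So some non-zero pair has $a=0$, and likewise some non-zero pair has $k=0$. We may therefore write $\gamma=(a,0)$ and $\gamma'=(0,k)$ with $a,k\ge1$. If $a\ge2$, the two dates carrying $\gamma$ satisfy \eqref{eq:gap}. Hence $a=1$, and likewise $k=1$. Thus $Q^M=Q_{10}^2Q_{01}^2$, and $h$ has bidegree $(2,2)$.

\emph{Step 3: the slope.} The only monomials of bidegree $(2,2)$ with even exponents are $Q_{11}^2$ and $Q_{10}^2Q_{01}^2$. The Newton polytope lies in the segment between them, so the only other monomial that $h$ can contain is $Q_{11}Q_{10}Q_{01}$. Dropping the terms that correspond to absent monomials, we obtain
\begin{align*}
0&=\lambda(\chi\,x_1s_2)=3\lambda(x_1s_2x_3s_3),\\
0&=\lambda\Big(x_1s_2s_3\sum_tx_t\Big)=2\lambda(x_1s_2x_3s_3)+2\lambda(x_1s_2s_3x_4).
\end{align*}
So the coefficient of $Q_{10}^2Q_{01}^2$ is zero, which contradicts the choice of $M$.
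\end{proof}

The lemma fails with six dates. The coefficient of $x^2s$ in the power series of $\log Q$ is
\begin{equation}\label{eq:theta}
\vartheta(Q)=Q_{21}-Q_{20}Q_{01}-Q_{11}Q_{10}+Q_{10}^2Q_{01},
\end{equation}
and its square, which has degree six, is then a counterexample.

\begin{lemma}\label{l:mix}
There are a continuous, compactly supported probability density $\rho$ on $\cQ$, finitely many multipliers $\pi_j$, and polynomials $v_j$ on $\cQ$ such that
\begin{equation}\label{eq:key}
\int\Big\{1-\sum_jv_j(Q)\pi_j\Big\}\,Q^{\otimes5}\rho(Q)\,dQ=1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi(Q)$ be the class of $Q^{\otimes5}$ in the finite-dimensional space $R_4/\{R_4\cap(J+\R)\}$. These classes span the space. The integrals $\int\Psi\rho$, over continuous compactly supported probability densities $\rho$, form a convex set. If this set did not contain zero, some non-zero linear functional would be non-negative on it, and hence on every $\Psi(Q)$. Extending the functional to $R/(J+\R)$ would contradict Lemma~\ref{l:cert}.

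So for some $\rho$ we have $\int Q^{\otimes5}\rho=c+\sum_j\pi_jm_j$ with $m_j\in R_4$. Evaluation at the origin gives $c=1$. The monomials $Q^M$ are linearly independent in $L^2(\rho)$. By \eqref{eq:exp}, each $m_j$ therefore equals $\int v_jQ^{\otimes5}\rho$ for some polynomial $v_j$.
\end{proof}

\subsection*{Multipliers as small reweightings}
To turn \eqref{eq:key} into a statement about populations, we need a mixture on which each multiplier acts as a small change of weights. Let $\mathcal E$ be a space of real functions with a supremum norm, possibly weighted. Let $\mathcal B\subset\mathcal E$ be a ball with centre $\phi_0$ and positive radius, and let $L$ be a bounded linear operator on $\mathcal E$. For a polynomial $\pi$ in five variables, $\pi(\delta L)$ is obtained by letting the $t$th variable act as $\delta L$ at date $t$.

\begin{lemma}\label{l:weight}
Fix $\varepsilon>0$ and finitely many homogeneous symmetric polynomials $\pi$ of positive degree. For every sufficiently small $\delta>0$ there are a random element $\phi$ of $\mathcal B$, taking countably many values, and functions $\omega_\pi$ with $|\omega_\pi|\le\varepsilon$, such that
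\[
E[\pi(\delta L)\phi^{\otimes5}]=E[\omega_\pi(\phi)\,\phi^{\otimes5}]\qquad\text{for each }\pi .
\]
\end{lemma}
\begin{proof}
For $\phi\in\mathcal B$, the function $\pi(L)\phi^{\otimes5}$ is a fixed linear combination of symmetrized products of functions $g_t=L^{a_t}\phi$. The norms of these functions are bounded uniformly in $\phi$. By polarization, the sum of $g_1\otimes\dots\otimes g_5$ over all orders of the factors equals
\[
\eta^{-5}\sum_{S\subset\{1,\dots,5\}}(-1)^{5-|S|}\Big(\phi_0+\eta\sum_{t\in S}g_t\Big)^{\otimes5}.
\]
For a fixed small $\eta$, all the functions in parentheses lie in $\mathcal B$. By homogeneity, for $\delta\le1$,
\[
\pi(\delta L)\phi^{\otimes5}=\int\tilde\phi^{\otimes5}\,K_\pi(\phi,d\tilde\phi),
\]
where $K_\pi(\phi,\cdot)$ is a finitely supported signed measure on $\mathcal B$. Its total variation is at most $C\delta$, with $C$ independent of $\phi$ and $\delta$.

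For small $\delta$, the positive kernel $K=\varepsilon^{-1}\sum_\pi|K_\pi|$ has mass at most $1/2$. Let $\nu$ be the probability measure proportional to $\sum_{n\ge0}K^n(\phi_0,\cdot)$. Then $\nu K\le\nu$, so $|\nu K_\pi|\le\varepsilon\nu K\le\varepsilon\nu$. Take $\phi\sim\nu$ and $\omega_\pi=d(\nu K_\pi)/d\nu$.
\end{proof}

\subsection*{The two populations}
\begin{proof}[Proof of Theorem~\ref{th:six}(ii)]
Take $\rho$, $\pi_j$ and $v_j$ from Lemma~\ref{l:mix}. Choose $\varepsilon\le1$ such that $\varepsilon\sum_j|v_j|\le1/2$ on the support of $\rho$.

\emph{Step 1: firms that satisfy the model.} We apply Lemma~\ref{l:weight} twice. First take $\mathcal E=C[-1,1]$, let $L$ be multiplication by $x$, and use the ball of radius $1/2$ around the constant $1$. With the non-constant factors $\pi_j'$, this gives a random function $\alpha(x)$.

Second, put $w(z)=(1+z^2)^{-2}$. Let $\mathcal E$ consist of the continuous real functions with Fourier transform supported in $[-1,1]$ and finite norm $\sup|\psi|/w$. Note that
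\[
\tfrac14(1+v^2)^{-2}\le w(z-v)/w(z)\le4(1+v^2)^2.
\]
The operator $L=-d/dz$ is bounded on $\mathcal E$, because $\psi'=\psi*\zeta'$ for a Schwartz function $\zeta$ whose Fourier transform equals one on $[-1,1]$. If $\zeta_0\ne0$ is a real Schwartz function with Fourier transform supported in $[-1/2,1/2]$, a multiple $\psi_0$ of $w*\zeta_0^2$ lies in $\mathcal E$ and satisfies $\psi_0\ge w$. Use the ball of radius $1/2$ around $\psi_0$ and the non-constant factors $\pi_j''$. This gives a random function $\psi\ge w/2$, each of whose derivatives is bounded by a non-random multiple of $w$.

Let $b$ have the logistic density $\ell$, for which every ratio $\ell^{(m)}/\ell$ is bounded. Take $\alpha$, $\psi$, $b$ and $Q\sim\rho$ independent, and set
\[
f_0(x,z)=(1-x^2)\,\alpha(x)\,\psi(z-bx)\quad\text{for }|x|\le1,
\]
with $f_0=0$ elsewhere. Up to normalization, $f_0$ is a density under which $x$ and $z-bx$ are independent and non-Gaussian.

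\emph{Step 2: the multipliers.} For a polynomial $q$, let $q^\delta$ be the operator obtained by replacing $x_t$ with $\delta x_t$ and $s_t$ with $-\delta\,\partial/\partial z_t$. These operators commute with each other. By the bounds on the derivatives of $\psi$, they also commute with the expectations below. On any function of the variables $x_t$ and $z_t-bx_t$, the operator $\chi^\delta$ acts as $\delta^2\partial/\partial b$. For $\pi_j=\pi_j'\pi_j''\chi^{m_j}$, Lemma~\ref{l:weight} and integration by parts in $b$ give
\begin{equation}\label{eq:om}
\pi_j^\delta E[f_0^{\otimes5}]=E[\omega_jf_0^{\otimes5}],\qquad
\omega_j=\omega_{\pi_j'}(\alpha)\,\omega_{\pi_j''}(\psi)\,(-\delta^2)^{m_j}\frac{\ell^{(m_j)}(b)}{\ell(b)},
\end{equation}
where a factor $\pi_j'$ or $\pi_j''$ that equals $1$ has weight $1$. At least one of the three factors of $\pi_j$ is non-constant, so $|\omega_j|\le\varepsilon$ for small $\delta$.

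\emph{Step 3: the equivalence.} Put $f_1=Q^\delta f_0$ and $\omega=1-\sum_jv_j(Q)\omega_j$, so that $1/2\le\omega\le3/2$. Since $Q_{00}=1$ and $\rho$ has compact support, $|f_1-f_0|\le C\delta f_0$. Fix $\delta$ so small that also $f_0/2\le f_1\le2f_0$. By \eqref{eq:om} and \eqref{eq:key},
\begin{equation}\label{eq:same}
E[\omega f_1^{\otimes5}]=\int\Big[\Big\{1-\sum_jv_j(Q)\pi_j\Big\}Q^{\otimes5}\Big]^\delta E[f_0^{\otimes5}]\,\rho(Q)\,dQ=E[f_0^{\otimes5}].
\end{equation}
The integrals $I_0=\int f_0$ and $I_1=\int f_1$ are bounded above and away from zero. In the first population, $P$ has density $f_0/I_0$, and the draws are reweighted in proportion to $I_0^5$. In the second, $P$ has density $f_1/I_1$, and the draws are reweighted in proportion to $\omega I_1^5$. Integrating \eqref{eq:same} shows that the two normalizing constants agree. The two populations therefore give the same distribution of five innovations.

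For $d>2$, append independent coordinates with density $\frac34(1-v^2)$ on $[-1,1]$. Label the variables so that $x$ and $z$ come first in $\sigma$. Use the given lag matrices and an independent standard normal $Y_0$ in both populations. The distributions of $(Y_0,y_1,\dots,y_5)$ then agree.

All marginal densities are continuous, uniformly bounded across firms, and positive exactly on products of open intervals. The conditional distributions are weakly continuous by dominated convergence. Second moments are finite, since $\int z^2w<\infty$ and $Eb^2<\infty$. So both assumptions hold, and the first population has the stated properties.

\emph{Step 4: no firm in the second population has independent shocks.} Suppose that $u=Ce$, with $C$ non-singular and the components of $e$ independent. All coordinates of $u$ other than $z$ are bounded, and $z$ is not. A sum of independent variables is bounded only if each term is. Some shock is therefore unbounded, and it loads on $z$ alone. The remaining shocks are then a non-singular linear function of the bounded coordinates. Hence $z$ is a linear function of those coordinates plus an independent error, and $\log\phi_x(s)$ is affine in $x$ near $(x,s)=(0,0)$.

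Direct computation, with $\hat\psi(s)=\int e^{isz}\psi(z)\,dz$, gives
\[
\phi_x(s)=e^{isbx}\,\frac{\hat\psi(s)}{\hat\psi(0)}\,\frac{Q(\delta x,i\delta s)}{Q(\delta x,0)} .
\]
Its logarithm is affine in $x$ only if $\vartheta(Q)=0$ in \eqref{eq:theta}. This event has probability zero, because $Q$ has a density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:four}]
For each $j$, let $\Phi$ be the firm's characteristic function of $(x,z)$. By Lemma~\ref{l:lag}, four periods determine $E|\Phi(v,s)-\Phi(v,0)\Phi(0,s)|^2$. This vanishes for all $j$, $v$ and $s$ exactly when every firm has independent components.

For necessity, repeat this appendix with three dates, with $b=0$, and with multipliers that do not involve $\chi$. In Lemma~\ref{l:cert} the vertex is now $M=\{0,\gamma,\gamma\}$ with $\gamma\ne0$. Step 2 shows that both entries of $\gamma$ are zero, which is already a contradiction. Step 3 was the only place that required $\chi$, and the remaining arguments are unchanged.
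\end{proof}

\section{Hessian identities and returning paths}

Let $H=\nabla^2\log f$. A twice continuously differentiable function on $\R^d$ is a sum of functions of single coordinates exactly when its Hessian is diagonal. Hence $Wu$ has independent components if and only if
\begin{equation}\label{eq:hess}
H(w)=W'D(w)W\quad\text{with $D(w)$ diagonal, for all }w\in\R^d.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:twelve}]
Consider
\[
\Pi(w,\tilde w)=f(w)^2f(\tilde w)^2\{H(w)\Sigma H(\tilde w)-H(\tilde w)\Sigma H(w)\}.
\]
Under \eqref{eq:hess}, $W\Sigma W'$ is diagonal, so $\Pi\equiv0$. Conversely, if $\Pi\equiv0$, the symmetric matrices $\Sigma^{1/2}H(w)\Sigma^{1/2}$ commute. One orthogonal matrix then diagonalizes them all, which gives \eqref{eq:hess}.

Since $f^2H=f\nabla^2f-\nabla f\nabla f'$, the square of an entry of $\Pi$ is a linear combination of products of two entries of $\Sigma$ and eight derivatives of $f$ of order at most two. Now $\Sigma=\frac12E[(u_9-u_{10})(u_9-u_{10})'\mid\theta]$, and likewise for dates $11$ and $12$. By Lemma~\ref{l:lag}, twelve periods therefore determine the continuous function $E[\Sigma\otimes\Sigma\prod_{t=1}^8f(w_t)]$. The moment condition permits two differentiations in each $w_t$ under the expectation. So $E\|\Pi(w,\tilde w)\|^2$, in the Frobenius norm, is determined. It vanishes identically exactly when every firm has $P\in\cH_{\rm ind}$.
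\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dyn}]
\emph{Step 1: what the data determine.} The density of $(y_1,\dots,y_T)$ is
\[
E\prod_{t=1}^Tf\Big(y_t-\sum_lA_ly_{t-l}\Big).
\]
It is continuous by Assumption~\ref{a:dyn}, and so is determined at every point. Evaluate it on a path that starts with $p$ zeros and continues with $m$ blocks
\[
(v_r,\underbrace{0,\dots,0}_{p-1},w_r,\underbrace{0,\dots,0}_{p}),\qquad r=1,\dots,m.
\]
The value is $E[\kappa\prod_rk(v_r,w_r)]$. Here $\kappa>0$ is the contribution of the first $p$ dates, and
\[
k(v,w)=\Big\{f(v)\prod_{l=1}^{p-1}f(-A_lv)\Big\}\,f(w-A_pv)\,\Big\{\prod_{l=1}^pf(-A_lw)\Big\}.
\]
Assumption~\ref{a:dyn} permits one differentiation in each $v_r$ and each $w_r$ under the expectation. Define
\[
\mathsf K(w)=\begin{pmatrix}k&\nabla_v'k\\ \nabla_wk&\nabla_w\nabla_v'k\end{pmatrix}\bigg|_{v=0}.
\]
Let $\Pi$ be a homogeneous polynomial, of degree at most $m/2$, in the entries of $\mathsf K$ at finitely many points. Using fewer blocks if necessary, we see that the data determine $E[\kappa\Pi^2]$. By continuity in the points, they determine whether, for every firm, $\Pi$ vanishes at all choices of the points.

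\emph{Step 2: removing the dynamics.} The factors in braces depend on $v$ alone or on $w$ alone. Hence
\[
M(w):=\nabla_w\nabla_v'\log k\,\big|_{v=0}=-H(w)A_p .
\]
The Schur complement of the corner entry of $\mathsf K$ is $kM$. The entries of $k^2M$ are therefore $2\times2$ minors of $\mathsf K$, and those of $k^d\adj M$ are $d\times d$ minors up to sign. It follows that the entries of
\[
N(w,\tilde w)=k(0,w)^2\,k(0,\tilde w)^d\,M(w)\adj M(\tilde w)
\]
are homogeneous polynomials of degree $d+2$ in the entries of $\mathsf K(w)$ and $\mathsf K(\tilde w)$. Since $A_p\adj A_p=(\det A_p)I$, the matrix $N(w,\tilde w)$ is a non-zero scalar multiple of $H(w)\adj H(\tilde w)$. Under \eqref{eq:hess},
\begin{equation}\label{eq:diag}
N(w,\tilde w)=W'\,\Lambda(w,\tilde w)\,(W')^{-1}\quad\text{with $\Lambda(w,\tilde w)$ diagonal.}
\end{equation}

\emph{Step 3: a point of strict concavity.} The density $f$ is Lipschitz and integrable, so it vanishes at infinity. Choose $r$ such that $\log f<\log f(0)-1$ on the sphere $\|w\|=r$. Then $\log f(w)+\|w\|^2/r^2$ attains its maximum over the ball at an interior point $w_0$. The matrix $H_0=H(w_0)$ is negative definite, and $N(w,w_0)$ is a non-zero multiple of $H(w)H_0^{-1}$.

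\emph{Step 4: a given ordering.} Number the variables in the order $\sigma$. If $P\in\cH_\sigma$, then \eqref{eq:diag} shows that $N$ is always upper triangular. Conversely, suppose that it is. Factor $H_0=W'D_0W$, with $W$ unit lower triangular and $D_0$ diagonal. The matrix
\[
(W')^{-1}H(w)W^{-1}=(W')^{-1}\{H(w)H_0^{-1}\}W'D_0
\]
is symmetric and upper triangular, hence diagonal. By \eqref{eq:hess}, $P\in\cH_\sigma$. So $\cH_\sigma$ is characterized by identities of degree $d+2$, and Step 1 gives (i).

\emph{Step 5: an unrestricted impact matrix.} If $P\in\cH_{\rm ind}$, the matrices $N(w,\tilde w)$ commute with each other by \eqref{eq:diag}. Conversely, suppose that they commute, and write $-H_0=SS'$. The symmetric matrices
\[
S^{-1}H(w)(S')^{-1}=-S^{-1}\{H(w)H_0^{-1}\}S
\]
commute, so they are simultaneously diagonalized by an orthogonal matrix, and \eqref{eq:hess} holds. The commutators have degree $2(d+2)$, which gives (ii).

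\emph{Step 6: a firm-specific ordering.} For distinct indices $j_1,\dots,j_q$, with $2\le q\le d$ and $j_{q+1}=j_1$, consider
\[
\prod_{r=1}^qN_{j_rj_{r+1}}(w_r,\tilde w).
\]
If $P\in\cH_{\rm rec}$, all the matrices $N$ are triangular in one ordering, so these products vanish. Conversely, suppose that they vanish. Draw an arrow from $j$ to $l\ne j$ whenever $N_{jl}(w,w_0)\ne0$ for some $w$. This graph has no directed cycle, so some ordering $\sigma$ makes every $N(w,w_0)$ upper triangular. The converse in Step 4 used only these matrices, and hence $P\in\cH_\sigma$. The products have degree at most $d(d+2)$, which gives (iii).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adin, R. M., F. Brenti and Y. Roichman (2005). Descent representations and multivariate statistics. \emph{Transactions of the American Mathematical Society} 357, 3051--82.

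Amengual, D., G. Fiorentini and E. Sentana (2024). Specification tests for non-Gaussian structural vector autoregressions. \emph{Journal of Econometrics} 244.

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--85.

Botosaru, I. and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

Diaconis, P. and D. Freedman (1980). De Finetti's theorem for Markov chains. \emph{Annals of Probability} 8, 115--30.

Doan Nguyen, T. A. and A. Bucciol (2026). Persistence is not independence: a structural credibility protocol for distribution based recovery in VARLiNGAM. arXiv:2610.25238.

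Gretton, A., K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf and A. Smola (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--73.

Guo, S., V. T\'oth, B. Sch\"olkopf and F. Husz\'ar (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. \emph{Advances in Neural Information Processing Systems} 36.

Herwartz, H. and S. Wang (2024). Statistical identification in panel structural vector autoregressive models based on independence criteria. \emph{Journal of Applied Econometrics} 39, 620--39.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Honor\'e, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68, 839--74.

Hyv\"arinen, A., K. Zhang, S. Shimizu and P. O. Hoyer (2010). Estimation of a structural vector autoregression model using non-Gaussianity. \emph{Journal of Machine Learning Research} 11, 1709--31.

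Kingman, J. F. C. (1972). On random sequences with spherical symmetry. \emph{Biometrika} 59, 492--94.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Annals of Mathematical Statistics} 22, 165--79.

Lei, L. and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.

Lin, J. K. (1998). Factorizing multivariate function classes. \emph{Advances in Neural Information Processing Systems} 10.

Moneta, A., D. Entner, P. O. Hoyer and A. Coad (2013). Causal inference by independent component analysis: theory and applications. \emph{Oxford Bulletin of Economics and Statistics} 75, 705--30.

Montiel Olea, J. L., M. Plagborg-M{\o}ller and E. Qian (2022). SVAR identification from higher moments: has the simultaneous causality problem been solved? \emph{AEA Papers and Proceedings} 112, 481--85.

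Reznick, B. (1978). Extremal PSD forms with few terms. \emph{Duke Mathematical Journal} 45, 363--74.

Sen, A. and B. Sen (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} 101, 927--42.

Shimizu, S. (2012). Joint estimation of linear non-Gaussian acyclic models. \emph{Neurocomputing} 81, 104--7.

Shimizu, S., P. O. Hoyer, A. Hyv\"arinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research} 7, 2003--30.

Tang, X. and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

Theis, F. J. (2004). A new concept for separability problems in blind source separation. \emph{Neural Computation} 16, 1827--50.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--33.

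Wang, Y. S., M. Kolar and M. Drton (2023). Confidence sets for causal orderings. arXiv:2305.14506.

\endgroup
\end{document}
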